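# The projection dimension of robust generalized Alpha-Procrustes distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Alpha-Procrustes distance between regularized operators $X+\delta I$ and $Y+\delta I$ can be made robust in two ways. One maximizes over projections of rank at most $k$. The other maximizes over their convex hull, the Mahalanobis weights $0\preceq W\preceq I$ of trace at most $k$. We ask what rank a projection needs in order to separate $X$ and $Y$ as well as the best such weight. For Hilbert-Schmidt operators $0\preceq X,Y\preceq I$, the worst-case answer is $(1+o(1))(k-1)L/\log L$ as $L=\alpha\log(1+1/\delta)\to\infty$, uniformly in $k\ge2$. If a relative loss $\varepsilon$ is allowed, $L$ is replaced by its minimum with $\log(1/\varepsilon)$. With neither regularization nor loss, no finite rank suffices, even for $k=2$. The main tool is an unbiased low-rank rounding of symmetric matrices whose rank is controlled by a determinant.

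**Contents.** 1. Introduction & motivations. 2. The finite dimensional setting. 3. The infinite dimensional setting. 4. Applications. 5. Discussions. Appendices A–D.

## 1 Introduction & motivations

Covariance matrices, kernel matrices and diffusion operators are often compared through the Bures-Wasserstein distance [4] or the wider Alpha-Procrustes family [2]. Han, Mishra, Jawanpuria and Gao [3] inserted a Mahalanobis weight into the former, obtaining the generalized Bures-Wasserstein (GBW) distance. Goomanee, Han, Jawanpuria and Mishra [1] carried this weight over to the whole family and to unitized Hilbert-Schmidt operators.

Both papers define robust distances by maximizing over the weight. In [1, Section 4.1 and Appendix E.1], a maximum over projections is rewritten as a maximum over a closed convex set of weights. The smallest such set containing all projections of rank at most $k$ is
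$$\mathcal C_k=\{W:\ 0\preceq W\preceq I,\ \operatorname{tr}W\le k\}.$$
A weight in $\mathcal C_k$ can involve infinitely many directions. This raises a question: **how many dimensions does a projection need to do as well as the best weight in $\mathcal C_k$?**

For commuting operators the answer is $k$. In general it depends on the exponent $\alpha$ and the unitization parameter $\delta$. **We determine the worst case, including its leading constant** (Theorem 3.3).

For Gaussian measures, the two maxima are the projection robust and subspace robust Wasserstein distances of Paty and Cuturi [5]. They showed that the first is at most the second, and observed that the two can differ for general measures. The projections that recover the full Wasserstein distance between Gaussians are described by the eigenvectors of the transport map [6], [7, Proposition 4]. For general measures, dimension-dependent Hölder comparisons between projected and full Wasserstein distances are proved in [8, 9]. These results do not give a dimension-free rank at which projections overtake $\mathcal C_k$, and we know of no earlier treatment of that question.

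All spaces are real. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms, and $\mathbb S^n_{++}$ for the positive definite $n\times n$ matrices. For bounded $A,B\succeq0$ and trace class $W\succeq0$, put
$$\Phi(W)=\Phi_{A,B}(W)=\operatorname{tr}W(A+B)-2\|B^{1/2}WA^{1/2}\|_1 .$$
In finite dimensions,
$$\Phi(W)=\min_{O\text{ orthogonal}}\|W^{1/2}(A^{1/2}-B^{1/2}O)\|_2^2, \tag{1.1}$$
and $\Phi(M^{-1})$ is the squared GBW distance [3]. By (1.1), $\Phi$ is increasing and homogeneous in $W$.

**Organization of paper.** Section 2 states matching upper and lower bounds for matrices. Section 3 transfers them to unitized operators, and Section 4 applies them to Gaussian measures. The proofs are in the appendices.

## 2 Projection dimension: the finite dimensional setting

**Definition 2.1** (**Robust GBW values**). For integers $r\ge0$ and $k\ge1$, let
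$$p_r(A,B)=\sup\{\Phi(P):P\text{ an orthogonal projection of rank}\le r\},\qquad s_k(A,B)=\sup_{W\in\mathcal C_k}\Phi(W).$$

Clearly $p_k\le s_k$. Equality holds for $k=1$, by (A.3) below. It also holds for commuting matrices. Indeed, (1.1) gives $\Phi(W)\le\operatorname{tr}W(A^{1/2}-B^{1/2})^2$, and the right side is maximized by a projection onto common eigenvectors, where equality holds.

For $L\ge16$ define
$$\ell_\pm(L)=\frac{L}{\log L}\Big(1\pm c_0\frac{\log\log L}{\log L}\Big),$$
where $c_0$ is a sufficiently large absolute constant.

**Theorem 2.2** (**Sufficient dimension**). Let $k\ge2$, $L\ge16$, $r\ge(k-1)\ell_+(L)$ and $A,B\in\mathbb S^n_{++}$.

1. We have $p_r\ge(1-e^{-L})s_k$.
2. If $aI\preceq A,B\preceq ae^{2L}I$ for some $a>0$, then $p_r\ge s_k$.

One family of examples shows that both parts are sharp.

**Theorem 2.3** (**Necessary dimension**). Let $k\ge2$, $L\ge16$ and $0\le r\le(k-1)\ell_-(L)$. There are matrices $I\preceq A,B\preceq e^{2L}I$ such that
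$$\sup_{m\ge0,\ c\ge0}p_r(A\oplus cI_m,\,B\oplus cI_m)<(1-e^{-L})\,s_k(A,B).$$

To prove Theorem 2.2, we replace a dual certificate for $\Phi(W)$ by a random certificate of low rank. Call $(S,Z)$ a *pair* if $S$ is symmetric, $Z\succeq0$ and $\operatorname{ran}S\subseteq\operatorname{ran}Z$. With $Z^\dagger$ the pseudoinverse, set
$$V(S,Z)=SZ^\dagger S,\qquad t(S,Z)=\min\{t\ge0:-tZ\preceq S\preceq tZ\},$$
$$\tau(S,Z)=\max\{\|S\|,\ \|V(S,Z)\|^{1/2},\ t(S,Z)\}.$$

**Proposition 2.4** (**Symmetric rounding**). For every pair $(S,Z)$ there is a finitely valued random symmetric matrix $\widehat S$, with range in $\operatorname{ran}Z$, such that
$$\mathbb E\widehat S=S,\qquad \mathbb E(\widehat S-S)^2\preceq V(S,Z),\qquad \|\widehat S\|\le\tau(S,Z), \tag{2.1}$$
and
$$\mathbb E\,\gamma^{\operatorname{rank}\widehat S}\le\det(I+320\gamma Z)\quad\text{for every }\gamma>0 .$$

Unbiased low-rank approximations with optimal Frobenius error are constructed in [10, 11]. Liu [12] obtains matrix second-moment bounds with samples that need not be symmetric. Here the samples must be symmetric, although $S$ may be indefinite and need not commute with $Z$. The idea of counting selected directions with a determinant comes from online row and column sampling [13, 14].

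## 3 Projection dimension: the infinite dimensional setting

Let $\mathcal H$ be a separable infinite dimensional Hilbert space. We consider Hilbert-Schmidt operators normalized by $0\preceq X,Y\preceq I$.

**Definition 3.1** (**Robust generalized Alpha-Procrustes distances**). For $\alpha>0$, $\delta\ge0$ and trace class $W\succeq0$, let
$$d^\alpha_W=\frac1\alpha\inf_U\big\|W^{1/2}\big((X+\delta I)^\alpha-(Y+\delta I)^\alpha U\big)\big\|_2 ,$$
where $U$ is orthogonal and $U-I$ is Hilbert-Schmidt. Let $\mathcal P^\alpha_r$ be the supremum of $d^\alpha_W$ over orthogonal projections of rank at most $r$, and let $\mathcal R^\alpha_k$ be its supremum over $\mathcal C_k$.

These weights are limits of those in [1]. We have $W+\rho^{-1}I=(M+\rho I)^{-1}$ for the self-adjoint Hilbert-Schmidt operator $M=-\rho^2W(I+\rho W)^{-1}$. For $\delta>0$, the corresponding distance decreases to $d_W^\alpha$ as $\rho\to\infty$.

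**Definition 3.2** (**Projection dimension**). For $\varepsilon\in[0,1)$, let $r^*=r^*(k,\alpha,\delta,\varepsilon)$ be the least $r$ such that
$$(\mathcal P_r^\alpha)^2\ge(1-\varepsilon)(\mathcal R_k^\alpha)^2$$
for all such $X,Y$. If no $r$ has this property, put $r^*=\infty$.

**Theorem 3.3** (**Sharp projection dimension**). Let
$$L=\min\{\alpha\log(1+1/\delta),\ \log(1/\varepsilon)\}\in(0,\infty].$$
For $k\ge2$ and $16\le L<\infty$,
$$\boxed{\,r^*=(k-1)\,\frac{L}{\log L}\Big(1+O\Big(\frac{\log\log L}{\log L}\Big)\Big)\,}$$
with an absolute implied constant. For $k\ge2$ we also have $r^*=O(k)$ when $L<16$, and $r^*=\infty$ when $L=\infty$. For $k=1$ we always have $r^*=1$.

The proof is in Appendix C.

## 4 Applications to robust Wasserstein distances

For probability measures on $\mathbb R^n$, let $\mathcal P_r$ be the largest 2-Wasserstein distance between their images under an orthogonal projection of rank at most $r$. Let $\mathcal S_k$ be the largest such distance under a map $W^{1/2}$ with $W\in\mathcal C_k$. These are the two distances of [5].

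### 4.1 The gap for Gaussian measures

**Corollary 4.1** (**Factorial decay**). Let $\varepsilon_{k,r}$ be the supremum of $1-\mathcal P_r^2/\mathcal S_k^2$ over all dimensions and all pairs of distinct nondegenerate Gaussian measures. Uniformly in $k\ge2$,
$$\varepsilon_{k,r}=x^{-(1+o(1))x}\qquad\text{as }x=\frac r{k-1}\to\infty .$$
In particular, $\varepsilon_{2,r}=(r!)^{-1+o(1)}$.

### 4.2 Projections onto hyperplanes

**Corollary 4.2** (**Trace two can beat every hyperplane**). For every $n\ge3$ there are centered nondegenerate Gaussian measures on $\mathbb R^n$ with $\mathcal P_{n-1}<\mathcal S_2$.

Both corollaries are proved in Appendix D.

## 5 Discussions

A bound on the trace of a Mahalanobis weight is often read as a bound on the number of features it uses. The results above measure how accurate this reading is.

- It is exact for commuting operators and for $k=1$.
- For unregularized operators, a weight of trace two can require projections of arbitrarily large rank.
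- Unitization makes the required rank finite. To leading order, $\alpha$ and $\delta$ enter only through $\alpha\log(1+1/\delta)$.
- For fixed $\delta>0$ and small $\alpha$, rank $O(k)$ suffices.

The bounds concern the worst case. The absolute constants have not been optimized, so for moderate $L$ the theorem gives only the order of magnitude.

## A Standard results used in the analysis

**Variational formula.** For $A,B,W\succ0$, by [4, Theorem 2] or [3, Lemma 1],
$$\Phi(W)=\max_{T\succ0}\ \operatorname{tr}(W-T)A+\operatorname{tr}(W-WT^{-1}W)B, \tag{A.1}$$
and the maximizer solves $TAT=WBW$. Put
$$\Psi(T)=\operatorname{tr}(I-T)A+\operatorname{tr}(I-T^{-1})B .$$
If $\operatorname{ran}W$ lies in a finite dimensional subspace $E$, then $\Phi(W)$ is unchanged when $A,B$ are replaced by their compressions $A_E,B_E$. This follows from the polar decompositions of $A^{1/2}|_E$ and $B^{1/2}|_E$. Applying (A.1) on the range of a projection therefore gives
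$$p_r=\max\{\Psi(T):T\succ0,\ \operatorname{rank}(T-I)\le r\}. \tag{A.2}$$

Following the eigenvector decomposition of [6], write $W=\sum v_iv_i^\top$ and $T=\sum t_iv_iv_i^\top$ for a basis $(v_i)$, where $T$ is optimal in (A.1). Then
$$\Phi(W)=\sum_i|v_i|^2\,\Psi\Big(I+(t_i-1)\frac{v_iv_i^\top}{|v_i|^2}\Big)\le p_1\operatorname{tr}W . \tag{A.3}$$

**Schur complements.** The matrix $\begin{pmatrix}Z&S\\S&V\end{pmatrix}$ is positive semidefinite exactly when $(S,Z)$ is a pair and $V\succeq V(S,Z)$. This has three consequences.

- **(V1)** $V(S+S',Z+Z')\preceq V(S,Z)+V(S',Z')$. In particular, $V$ decreases in $Z$.
- **(V2)** If $S=EF$ is symmetric and $EE^\top\preceq Z$, then $(S,Z)$ is a pair and $V(S,Z)\preceq F^\top F$.
- **(V3)** If an orthogonal projection $P$ commutes with $S$, then $V(PS,PZP)\preceq V(S,Z)$.

**Determinants.** For $Z,Z'\succeq0$ and $\Lambda\succeq I$,
$$\det(I+Z+Z')\le\det(I+Z)\det(I+Z'), \tag{A.4}$$
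$$\det(I+E\Lambda E^\top)=\det\Lambda\,\det(\Lambda^{-1}+E^\top E)\le\det\Lambda\,\det(I+EE^\top). \tag{A.5}$$
For $Z\succ0$ and $x>0$, the rank-one update formula gives
$$\det(I+x(Z+ww^\top))\le(1+w^\top Z^{-1}w)\det(I+xZ). \tag{A.6}$$

## B Proofs for the finite dimensional setting

### B.1 Proof of Proposition 2.4

Call $\widehat S$ a *rounding* of $(S,Z)$ if it satisfies (2.1) and has range in $\operatorname{ran}Z$. Put $D(Z)=\det(I+320\gamma Z)$. The construction will not depend on $\gamma$.

We use induction on $\operatorname{rank}Z$. If $S=0$, take $\widehat S=0$. Otherwise restrict to $\operatorname{ran}Z$, so that $Z\succ0$. Abbreviate $V=V(S,Z)$, $t=t(S,Z)$, $\tau=\tau(S,Z)$ and $m=\|V\|^{1/2}$. Diagonalizing $Z^{-1/2}SZ^{-1/2}$ gives a basis $(v_i)$ with
$$Z=\sum v_iv_i^\top,\qquad S=\sum t_iv_iv_i^\top,\qquad V=\sum t_i^2v_iv_i^\top,\qquad |t_1|=t=\max_i|t_i| . \tag{B.1}$$

Suppose a random pair $(S',Z')$ on the same space satisfies
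$$\mathbb ES'=S,\qquad\mathbb E\big[(S'-S)^2+V(S',Z')\big]\preceq V,\qquad\tau(S',Z')\le\tau . \tag{B.2}$$
Then drawing $(S',Z')$ and rounding it gives a rounding of $(S,Z)$, because the variances add.

**Case 1: $\|S\|\ge m/4$.** We obtain the stronger bound $D(Z)/20$.

Let $Su=su$ with $|u|=1$ and $|s|=\|S\|$. Then $u^\top Z^{-1}u=u^\top Vu/s^2\le16$. Put $P=I-uu^\top$. By (V3), passing to $(PS,PZP)$ increases neither $V$ nor $\tau$. Round this pair by induction and add $suu^\top$. The two terms act on orthogonal subspaces, so (2.1) holds. By Cramer's rule,
$$\mathbb E\gamma^{\operatorname{rank}\widehat S}\le\gamma D(PZP)=\gamma D(Z)\,u^\top(I+320\gamma Z)^{-1}u\le D(Z)/20 .$$

**Case 2: $\|S\|<m/4$ and $m\ge t/2$.** We obtain the bound $D(Z)/2$.

Let $Vu=m^2u$ with $|u|=1$, and put $w=Su/m$. Since $m^2uu^\top\preceq V\preceq t^2Z$, we have $u^\top Z^{-1}u\le4$. Also $w^\top Z^{-1}w=1$ and $SZ^{-1}w=mu$. The Sherman-Morrison formula gives
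$$V(S,Z+ww^\top)=V-\tfrac12m^2uu^\top .$$
With a fair random sign, set
$$S'=S\pm\tfrac m2uu^\top,\qquad Z'=Z+ww^\top+uu^\top .$$
By (V1), $V(S',Z')\preceq V-\frac14m^2uu^\top$. Moreover $\|S'\|\le3m/4$ and $t(S',Z')\le\max\{t,m/2\}$. Hence (B.2) holds.

For both signs $\|S'\|\ge m/4$, so $(S',Z')$ falls under Case 1. Two applications of (A.6) give $D(Z')\le2\cdot5\,D(Z)$, and the bound follows.

**Case 3: $\|S\|<m/4$ and $m<t/2$.**

Write $v_1=\sqrt c\,u$ with $|u|=1$. Since $t^2c\le m^2$, we have $c<1/4$. Let $Z_0,S_0,V_0$ be the sums in (B.1) over $i\ge2$, and put
$$(S_1,Z_1)=\big(S_0+\tfrac{t_1}2uu^\top,\ Z_0+uu^\top\big).$$
Then $V(S_0,Z_0)=V_0$ and $V(S_1,Z_1)=V_0+\frac{t^2}4uu^\top$.

Let $(S',Z')$ equal $(S_1,Z_1)$ with probability $2c$, and $(S_0,Z_0)$ otherwise. Then $\mathbb ES'=S$ and
$$\mathbb E(S'-S)^2\preceq\tfrac{ct^2}2uu^\top,\qquad\mathbb EV(S',Z')=V_0+\tfrac{ct^2}2uu^\top .$$
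Also $\|S'\|\le t/8+t/2$, $\|V(S',Z')\|\le t^2/2$ and $t(S',Z')\le t$. Hence (B.2) holds.

The induction hypothesis applies to $(S_0,Z_0)$. The pair $(S_1,Z_1)$ falls under Case 1 or 2, because $\|V(S_1,Z_1)\|^{1/2}\ge t/2$. Therefore
$$\mathbb E\gamma^{\operatorname{rank}\widehat S}\le(1-2c)D(Z_0)+cD(Z_1)\le(1-c)D(Z_0)+cD(Z_1)=D(Z).$$
The last equality holds because a determinant is affine along rank-one directions. ∎

### B.2 Three preparatory lemmas

For symmetric $C$ with $\|C\|<1$, put $G_\pm=(I\pm C)^{-1}$ and
$$\psi(C)=\Psi\big((I+C)(I-C)^{-1}\big)=2\operatorname{tr}(I-G_-)A+2\operatorname{tr}(I-G_+)B .$$
By (A.2), $\psi(C)\le p_{\operatorname{rank}C}$.

The first lemma finds a certificate whose value exceeds $\Phi(W)$. The surplus will pay for the variance of the rounding.

**Lemma B.1** (**Surplus**). Let $A,B\succ0$, $0\prec W\prec I$ and $Z=W(I-W)^{-1}$. There is a symmetric $H$ with $\|H\|<1$ such that $C=W^{1/2}HW^{1/2}$ satisfies
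$$\psi(C)\ge\Phi(W)+\operatorname{tr}V(C,Z)\Xi,\qquad\text{where }\ \Xi=G_-AG_-+G_+BG_+ .$$

*Proof.* Write the maximizer in (A.1) as $W^{1/2}(I+H)(I-H)^{-1}W^{1/2}$. Let $U$ be the isometry $x\mapsto(W^{1/2}x,(I-W)^{1/2}x)$. Put $\widetilde H=H\oplus0$ and $\widetilde G_\pm=(I\pm\widetilde H)^{-1}$. Then $C=U^\top\widetilde HU$, and (A.1) reads
$$\Phi(W)=2\operatorname{tr}(I-U^\top\widetilde G_-U)A+2\operatorname{tr}(I-U^\top\widetilde G_+U)B .$$
The matrix $E=\widetilde HU-UC$ satisfies $U^\top E=0$ and $E^\top E=CW^{-1}C-C^2=V(C,Z)$. Also $\widetilde G_\pm U=UG_\pm\mp\widetilde G_\pm EG_\pm$. Using this identity and its transpose, together with $\widetilde G_\pm\succeq\frac12I$, we get
$$U^\top\widetilde G_\pm U=G_\pm+G_\pm E^\top\widetilde G_\pm EG_\pm\succeq G_\pm+\tfrac12G_\pm V(C,Z)G_\pm .$$
Substitution proves the claim. ∎

The second lemma replaces the largest eigenvalues of $Z$ by the square root of a condition number.

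**Lemma B.2** (**Deflation**). Let $S$ be symmetric, let $Z\succ0$ have eigenvalues $z_1\ge z_2\ge\cdots$, and let $\Xi\succ0$ have condition number at most $\chi$. For every integer $d\ge1$ there is a pair $(S',Z')$ with
$$\operatorname{rank}(S-S')\le2d,\qquad\operatorname{tr}V(S',Z')\Xi\le\operatorname{tr}V(S,Z)\Xi,$$
$$\det(I+xZ')\le(e\sqrt\chi)^d\prod_{j>d}(1+2xz_j)\quad\text{for all }x>0 .$$

*Proof.* If $S=0$ or the dimension is at most $d$, take $S'=Z'=0$. Otherwise normalize so that $I\preceq\Xi\preceq\chi I$.

*Choice of an oblique projection.* Suppose $U,\Theta$ have $d$ columns and $\Theta^\top U=I_d$. For $Q=I-U\Theta^\top$ there is a matrix $\Gamma\succeq I$ with
$$Q^\top Q\preceq\Gamma,\qquad\operatorname{rank}(\Gamma-I)\le d,\qquad\det\Gamma=\det(U^\top U)\det(\Theta^\top\Theta).$$
To see this, change basis in $\mathbb R^d$ so that $U^\top U=I_d$. Then $\Theta=U+K$ with $U^\top K=0$, and $Q^\top Q=I-UU^\top+KK^\top$. Take $\Gamma=I+KK^\top$.

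Now let the columns of $U$ be the top $d$ orthonormal eigenvectors of $Z$. Let $\Gamma$ and $\widetilde\Gamma$ be the matrices associated with $Q$ and $\widetilde Q=\Xi^{1/2}Q\Xi^{-1/2}$. Put $y=\det(U^\top\Xi U)$.

- For $\Theta=U$, we have $\det\Gamma=1$ and $\det\widetilde\Gamma=y\det(U^\top\Xi^{-1}U)\le y$.
- For $\Theta=\Xi U(U^\top\Xi U)^{-1}$, we have $\det\widetilde\Gamma=1$ and $\det\Gamma=y^{-2}\det(U^\top\Xi^2U)\le\chi^d/y$.

One of these choices has $\det\Gamma\det\widetilde\Gamma\le\chi^{d/2}$. Fix it.

*The new pair.* Put $Z_\flat=(I-UU^\top)Z$ and $N=Z^{-1/2}S\Xi^{1/2}$. Let $\sigma=\|N\|_2^2=\operatorname{tr}V(S,Z)\Xi$, and define
$$\Lambda=I+\frac d\sigma N(\widetilde\Gamma-I)N^\top,\qquad S'=QSQ^\top,\qquad Z'=2QZ_\flat^{1/2}\Lambda Z_\flat^{1/2}Q^\top .$$
Since $I-Q$ has rank $d$, we have $\operatorname{rank}(S-S')\le2d$. Since $QU=0$, we have $S'=QZ_\flat^{1/2}N\widetilde Q^\top\Xi^{-1/2}$. Thus (V2) and $\operatorname{rank}(\Lambda-I)\le d$ give
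$$\operatorname{tr}V(S',Z')\Xi\le\tfrac12\operatorname{tr}(\Lambda^{-1}N\widetilde\Gamma N^\top)\le\tfrac12\Big(\sigma+\frac\sigma d\operatorname{tr}(I-\Lambda^{-1})\Big)\le\sigma .$$

Using $Q^\top Q\preceq\Gamma$ and applying (A.5) twice,
$$\det(I+xZ')\le\det\Gamma\,\det\Lambda\,\det(I+2xZ_\flat).$$
A third application gives $\det\Lambda\le\det\widetilde\Gamma\,\det(I+\frac d\sigma NN^\top)\le e^d\det\widetilde\Gamma$. ∎

The third lemma lets us pass from a random rank to a deterministic one. It follows the usual rank-one comparison in greedy low-rank optimization, as in [15].

**Lemma B.3** (**Growth**). For $A,B\succ0$ and all $j,r\ge0$, we have $p_j\le p_r+(r+j)(p_{r+1}-p_r)$.

*Proof.* Let $T,T'$ attain $p_r,p_j$ in (A.2). Write $T^{-1/2}T'T^{-1/2}=I+\sum_i(t_i-1)u_iu_i^\top$, with at most $r+j$ orthonormal vectors $u_i$. Put $T_i=T^{1/2}(I+(t_i-1)u_iu_i^\top)T^{1/2}$. Then
$$T'-T=\sum_i(T_i-T),\qquad T'^{-1}-T^{-1}=\sum_i(T_i^{-1}-T^{-1}).$$
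Hence $p_j-p_r=\sum_i(\Psi(T_i)-p_r)$. Each $T_i-I$ has rank at most $r+1$, so each summand is at most $p_{r+1}-p_r$. ∎

### B.3 Proof of Theorem 2.2

If $n\le k$, then $s_k=p_k\le p_r$. So assume $n>k$. By continuity, it suffices to consider $W\in\mathcal C_k$ with $0\prec W\prec I$. For part 1, replace $W$ by $(1-e^{-L})W$. In both parts we must then show that $p_r\ge\Phi(W)$.

Let $w_j$ and $z_j$ be the eigenvalues of $W$ and $Z=W(I-W)^{-1}$, in decreasing order. In part 1 we have $z_1\le e^L$. Put
$$\eta=\sum_{j>k}w_j\in(0,k],\qquad\beta=\frac{2L}{\log L},\qquad\gamma=\frac{\beta k}\eta\ge\beta\ge4 .$$
Take $C,\Xi$ from Lemma B.1, and let $\sigma=\operatorname{tr}V(C,Z)\Xi$. Matrices on subspaces are extended by zero.

**Step 1: deflation.** Let $F$ be the spectral subspace of $C$ for $[-\frac12,\frac12]$. Let $C_0,Z_0,\Xi_0$ be the compressions to $F$. By (V3), $\operatorname{tr}V(C_0,Z_0)\Xi_0\le\sigma$. By interlacing, the $j$th eigenvalue of $Z_0$ is at most $z_j$.

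We claim that there is a pair $(S,Z')$ on $F$ with $\operatorname{rank}(C_0-S)\le2k$, with $\operatorname{tr}V(S,Z')\Xi\le\sigma$, and with
$$\det(I+xZ')\le(9xe^L)^{k-1}\prod_{j\ge k}(1+2xz_j)\quad\text{for }x\ge1. \tag{B.3}$$
In part 1, take $(C_0,Z_0)$. In part 2, note that $\frac49I\preceq G_\pm^2\preceq4I$ on $F$. Thus $\Xi_0$ has condition number at most $9e^{2L}$, and Lemma B.2 with $d=k-1$ gives the pair.

**Step 2: rounding.** Let $P$ be the spectral projection of $S$ on $F$ for $[-\frac18,\frac18]$. Put
$$S_1=PS,\qquad Z_1=8PZ'P+8|S_1| .$$
By (V1) and (V3), $V(S_1,Z_1)$ is bounded above by both $\frac18V(S,Z')$ and $\frac18|S_1|$. Since also $\pm S_1\preceq\frac18Z_1$, we have $\tau(S_1,Z_1)\le\frac18$.

Apply Proposition 2.4 to this pair, and set $\Delta=\widehat S_1-S_1$ and $\widehat C=C+\Delta$. Then $\Delta$ is supported on $F$, and
$$\mathbb E\Delta=0,\qquad\|\Delta\|\le\tfrac14,\qquad\mathbb E\operatorname{tr}\Delta^2\Xi\le\sigma/8 .$$
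In particular, $\|\widehat C\|<1$ and $(I\pm\widehat C)^{-1}\preceq4I$ on $F$. We use the resolvent identity
$$(I\pm\widehat C)^{-1}=G_\pm\mp G_\pm\Delta G_\pm+G_\pm\Delta(I\pm\widehat C)^{-1}\Delta G_\pm .$$
With $\nu=\operatorname{rank}\widehat C$, it gives
$$\mathbb Ep_\nu\ge\mathbb E\psi(\widehat C)\ge\psi(C)-8\,\mathbb E\operatorname{tr}\Delta^2\Xi\ge\psi(C)-\sigma\ge\Phi(W). \tag{B.4}$$

**Step 3: the rank.** Let $C_\flat$ be the compression of $C$ to the orthogonal complement of the top $k$ eigenvectors of $W$. Since $C=W^{1/2}HW^{1/2}$, we have $\|C\|_1\le k$ and $\|C_\flat\|_1\le\eta$. Each of $C-C_\flat$, $C-C_0$ and $C_0-S$ has rank at most $2k$. So $\operatorname{rank}(S-C_\flat)\le6k$.

By Weyl's inequalities, at most $6k+8k$ singular values of $S$ exceed $\frac18$. Therefore
$$\operatorname{rank}(C-S_1)\le18k,\qquad\operatorname{rank}(S_1-C_\flat)\le20k .$$
The singular values of $S_1$ after the first $20k$ consequently sum to at most $\eta$. With $x=2560\gamma$, this gives
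$$\det(I+x|S_1|)\le(1+x)^{20k}e^{x\eta}.$$

Next, $kw_k+\eta\le k$ implies $z_k\le k/\eta\le\gamma$. For $j>2k$ we have $w_j\le\frac12$, so $z_j\le2w_j$. Hence
$$\prod_{j\ge k}(1+2xz_j)\le(1+2x\gamma)^{k+1}e^{4x\eta}.$$

Proposition 2.4, (A.4) and interlacing give
$$\mathbb E\gamma^\nu\le\gamma^{18k}\det(I+xZ')\det(I+x|S_1|).$$
Combining these bounds with (B.3) and $\gamma\eta=\beta k$, we find an absolute constant $c_1$ such that
$$\log\mathbb E\gamma^\nu\le(k-1)L+c_1k(\log\gamma+\beta). \tag{B.5}$$

**Step 4: a deterministic rank.** Let $r_0=\lceil\log\mathbb E\gamma^\nu/\log(\gamma/2)\rceil$. When $\nu>r_0$, we have $r_0+\nu\le2^\nu\le(2/\gamma)^{r_0}\gamma^\nu$. Thus $\mathbb E[(r_0+\nu)\mathbf 1_{\nu>r_0}]\le1$. By (B.4) and Lemma B.3,
$$\Phi(W)\le p_{r_0}+(p_{r_0+1}-p_{r_0})\,\mathbb E\big[(r_0+\nu)\mathbf 1_{\nu>r_0}\big]\le p_{r_0+1}.$$
Finally, (B.5) and $\gamma\ge\beta\ge4$ give
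$$r_0+1\le\frac{(k-1)L+2c_1kL/\log L}{\log L-\log\log L}+2c_1k+2\le(k-1)\ell_+(L),$$
provided $c_0$ is large enough. ∎

### B.4 Proof of Theorem 2.3

We construct two close matrices whose displacement is nearly of rank $d$, although every omitted dimension costs a fixed amount.

**Lemma B.4** (**Graded example**). Let $n\ge2$, $d\ge1$, $\theta\in(0,1)$ and $q\ge16\sqrt n/\theta$. There are matrices $I\preceq A,B\preceq q^{4n}I$ on $\mathbb R^{nd}$ and a weight $0\prec W\preceq I$ with $\operatorname{tr}W\le(1+\theta)d$, such that for $r\le(1-\theta)nd$,
$$\sup_{m\ge0,\ c\ge0}p_r(A\oplus cI_m,B\oplus cI_m)<(1-q^{-2n})\,\Phi_{A,B}(W).$$

*Proof.* Let $N$ be the upper shift on $\mathbb R^n$, tensored with $I_d$. Define
$$D=\operatorname{diag}(q,\dots,q^n)\otimes I_d,\qquad J=I+\tfrac14(N+N^\top),\qquad S=D^{-1}J^{-1}D^{-1}.$$
For small $h>0$, put
$$A=D^4,\qquad T=I+hS,\qquad B=TAT,\qquad R=SA^{1/2}=D^{-1}J^{-1}D .$$
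Multiplying $A$ and $B$ by $q^{-2}$ places their spectra in $[1,q^{4n}]$ when $h$ is small. This does not affect the claimed inequality, so we work with the unscaled matrices.

*The weight.* Since $\frac12I\preceq J\preceq\frac32I$, we have $\|R\|\le2q^{n-1}$. The matrix
$$R^{-1}=I+\tfrac14(qN+q^{-1}N^\top)$$
has $(n-1)d$ singular values that are at least $q/4-2\ge q/8$. So all but $d$ singular values of $R$ are at most $8/q$.

Let $\Pi$ project onto the top $d$ left singular vectors of $R$, and put $W=\Pi+\frac\theta n(I-\Pi)$. Then $\operatorname{tr}W\le(1+\theta)d$, and
$$\operatorname{tr}(W^{-1}-I)RR^\top\le\frac n\theta\cdot nd\cdot\frac{64}{q^2}\le\frac{\theta nd}4,\qquad q^{-2n}\|R\|_2^2\le\frac{4nd}{q^2}\le\frac{\theta nd}{64}.$$
Testing (A.1) with $W+hS$ gives $\Phi(W)\ge h^2(2\|R\|_2^2-\operatorname{tr}W^{-1}RR^\top)+O(h^3)$. Therefore
$$(1-q^{-2n})\Phi(W)\ge h^2\big(\|R\|_2^2-\tfrac{17}{64}\theta nd\big)+O(h^3). \tag{B.6}$$

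*The projections.* Let $c>0$. Extend $D$ by $c^{1/4}I_m$ and $S$ by zero, which pads both $A$ and $B$ with $cI_m$. We have $B\preceq(1+bh)^2A$, where $b=\|A^{1/2}SA^{-1/2}\|$ does not depend on $c$, $m$ or $h$.

Let $E$ be a subspace attaining $p_r$. Let $T'=T'_E\oplus I$ be its maximizer in (A.2), so that $T'_EA_ET'_E=B_E$. Evaluating this equation on eigenvectors shows that $T'\preceq(1+bh)I$. Direct expansion gives $\Psi(T)=h^2\|R\|_2^2$ and
$$\Psi(T)-\Psi(T')=\operatorname{tr}(T'-T)T'^{-1}(T'-T)A\ge\frac{\|(T'-T)D^2\|_2^2}{1+bh}.$$
For symmetric $K$, the arithmetic-geometric mean inequality applied entrywise gives $\|KD^2\|_2\ge\|DKD\|_2$. Here
$$D(T'-T)D=D(T'-I)D-h(J^{-1}\oplus0).$$
The first term on the right has rank at most $r$, while $J^{-1}$ has $nd$ singular values that are at least $\frac23$. The Eckart-Young theorem now gives
$$p_r\le h^2\Big(\|R\|_2^2-\frac{4\,\theta nd}{9(1+bh)}\Big). \tag{B.7}$$
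This bound is independent of $c$ and $m$, and it extends to $c=0$ by continuity. Since $\frac{17}{64}<\frac49$, comparing (B.6) with (B.7) proves the lemma for small $h$. ∎

We now deduce Theorem 2.3. We may assume that $L$ exceeds any given absolute constant, since otherwise $\ell_-(L)<0$ for large $c_0$. Choose
$$\theta=\frac1{\log L},\qquad q^2=256L\log L,\qquad n=\Big\lfloor\frac L{\log q^2}\Big\rfloor,\qquad d=k-\lceil\theta k\rceil .$$
Then $q\ge16\sqrt n/\theta$, $q^{2n}\le e^L$ and $(1+\theta)d\le k$. Also $d\ge(1-2\theta)(k-1)$, so $(1-\theta)nd\ge(k-1)\ell_-(L)$. Lemma B.4 gives the theorem. ∎

## C Proofs for the infinite dimensional setting

We prove Theorem 3.3. Put $A=(X+\delta I)^{2\alpha}$ and $B=(Y+\delta I)^{2\alpha}$.

**Reduction to matrices.** With $K=A^{1/2}WB^{1/2}$, the squared norm in Definition 3.1 equals $\operatorname{tr}W(A+B)-2\operatorname{tr}KU$. Always $\operatorname{tr}KU\le\|K\|_1$. To approach equality, approximate $K$ in trace norm by a finite dimensional compression. Choose $U$ optimally on that subspace and equal to the identity elsewhere. Thus $\alpha^2(d_W^\alpha)^2=\Phi_{A,B}(W)$, and
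$$\alpha^2(\mathcal P_r^\alpha)^2=p_r(A,B),\qquad\alpha^2(\mathcal R_k^\alpha)^2=s_k(A,B).$$
The function $\Phi$ is continuous in trace norm, and finite rank weights are dense in $\mathcal C_k$. Hence $p_r(A,B)$ and $s_k(A,B)$ are the suprema of $p_r(A_E,B_E)$ and $s_k(A_E,B_E)$ over finite dimensional subspaces $E$.

**Upper bound.** The compressions have spectra in $[\delta^{2\alpha},(1+\delta)^{2\alpha}]$. If $L=\alpha\log(1+1/\delta)<\infty$, apply part 2 of Theorem 2.2. If $L=\log(1/\varepsilon)<\infty$, apply part 1, which extends to singular matrices by continuity. When $L<16$, use $16$ in place of $L$. For $k=1$, (A.3) and continuity give $s_1=p_1$.

**Lower bound.** Let $16\le L<\infty$ and $r\le(k-1)\ell_-(L)$. Take matrices $A_0,B_0$ from Theorem 2.3. Put $a=\delta^{2\alpha}$ if $\delta>0$, and $a=e^{-2L}$ if $\delta=0$. Define
$$X=\big((aA_0)^{1/(2\alpha)}-\delta I\big)\oplus0,\qquad Y=\big((aB_0)^{1/(2\alpha)}-\delta I\big)\oplus0 .$$
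These operators have finite rank and lie between $0$ and $I$. Moreover $A=a(A_0\oplus cI)$ and $B=a(B_0\oplus cI)$ with $c\in\{0,1\}$. Since $\varepsilon\le e^{-L}$, Theorem 2.3 gives $p_r(A,B)<(1-\varepsilon)s_k(A,B)$. So $r^*>r$.

When $\delta=\varepsilon=0$, this construction works with arbitrarily large finite values in place of $L$. Hence $r^*=\infty$. ∎

## D Proofs for Section 4

**Proof of Corollary 4.1.** Let the Gaussian measures have covariances $A,B$ and difference of means $v$. The squared Wasserstein distance between their images under $W^{1/2}$ is $\Phi(W)+v^\top Wv$. Thus $\mathcal S_k^2\le s_k+|v|^2$. Adjoining $v$ to an optimal subspace gives $\mathcal P_{r+1}^2\ge p_r+|v|^2$.

Theorem 2.2 therefore gives $\varepsilon_{k,r}\le e^{-L}$ when $r-1\ge(k-1)\ell_+(L)$. Theorem 2.3 gives $\varepsilon_{k,r}>e^{-L}$ when $r\le(k-1)\ell_-(L)$. For fixed $\zeta\in(0,1)$ and large $x$, the first condition holds with $L=(1-\zeta)x\log x$, and the second with $L=(1+\zeta)x\log x$. Letting $\zeta\to0$ proves the claim. ∎

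**Proof of Corollary 4.2.** Apply Lemma B.4 with $d=1$ and $\theta=1/n$. The weight has trace at most $1+1/n\le2$, and the strict inequality holds for $r=n-1$. ∎
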